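# Black Box Identification Beyond Finite Automata

Claude

*Autonomous unpublished manuscript*

Gold's black box model is studied. A learner feeds inputs to an unknown machine which cannot be restarted, and must eventually be right about how the machine will respond from its present state onward. Gold showed that finite automata can be identified in this sense and that primitive recursive boxes cannot. The classes in between are examined here, for a fixed alphabet of $m\geq 2$ inputs and two outputs.

The main result concerns deterministic machines with $n$ states and one counter, which is tested for zero and changes by at most one per input. Their optimal learning time $T(n)$ satisfies

$$\frac{m^n}{2n}-1\;\leq\;\ln T(n)\;\leq\;Cn^5m^n,$$

where $C$ depends only on $m$. Thus a single counter costs a full exponential. The upper bound is attained by one recursive input sequence, chosen without regard to the outputs or to $n$. The time remains doubly exponential if the learner may toss coins and make polynomially many restarts.

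It is also shown that deterministic pushdown boxes are identifiable, but more slowly still. No deterministic algorithm identifies the two-counter boxes or the nondeterministic one-counter boxes.

## 1. MOTIVATION: TO LEARN WITHOUT STARTING OVER

A learner who questions an informant loses little by a useless question, because the next question is answered afresh. A learner who experiments on a machine is in a different position. Each input changes the machine, and a useless experiment may have to be undone before a useful one can begin.

Gold (1967, Section 5), summarizing Gold (1965), exhibited the difference. The primitive recursive languages are identifiable from an informant, while the primitive recursive black boxes are not identifiable by experiment. His Table II places the dividing line for black boxes somewhere between these and the finite automata. His Section 10 introduces learning time and shows that identification by enumeration cannot be uniformly improved upon. That theorem concerns the choice of guesses for a given information sequence, and says nothing about the choice of experiments.

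Two questions are treated here. How far beyond finite automata does the positive result extend? And how long does identification then take? The first is answered with standard tools. The second is the main subject of the paper.

## 2. BLACK BOX IDENTIFICATION MODELS

Fix an input alphabet $I$ of $m\geq2$ letters, including $0$ and $1$. Constants may depend on $m$. A *black box* is a function $b$ from nonempty input strings to $\{0,1\}$, its output at time $t$ being $b(i_1\cdots i_t)$. Its *present function* at time $t$ takes each nonempty string $w$ to $b(i_1\cdots i_tw)$.

LEARNABILITY. At each time the learner chooses an input, sees the output, and guesses a Turing machine for the present function. The learner is a deterministic algorithm unless otherwise stated. Its *learning time* on $b$ is the first time from which all its guesses are correct. A class is *identifiable* if some learner has finite learning time on every member. This is Gold's weak identification.

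One may ask in addition that the guesses eventually come from a single machine, advanced by the inputs as they are applied. The learners constructed below have this property. The negative results do not assume it.

CLASSES OF BOXES. A *counter box* has a finite set of states, an initial state, and a nonnegative counter which starts at $0$. Its table has a row for each combination of state, input, and answer to the question whether the counter is zero. The row gives the next state, the output, and a change of $-1$, $0$, or $+1$ in the counter. A zero counter is not decreased. Exactly one row is used per input.

A *two-counter box* is defined in the same way with two counters.

A *pushdown box* outputs $1$ just when the input so far is accepted by a given deterministic pushdown automaton. Moves which read no input are allowed, and each move pushes or pops at most one symbol. A *nondeterministic one-counter box* is defined likewise from a nondeterministic one-counter automaton.

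For a given class and learner, $T(n)$ denotes the greatest learning time on a box with at most $n$ states.

## 3. BLACK BOX IDENTIFICATION RESULTS

TABLE I

IDENTIFIABILITY AND LEARNING TIME OF BLACK BOXES

| Class of boxes | Identifiable | Best possible $T(n)$ |
|---|---|---|
| Primitive recursive | No (Gold) | |
| Two-counter | No | |
| Nondeterministic one-counter | No | |
| Pushdown | Yes | At least $\exp(2^{cn\log n})$, even with four stack symbols |
| Counter | Yes | $\exp(m^{\,n\pm O(\log n)})$ |
| Finite automata | Yes (Gold) | $2^{\Theta(n)}$ (classical) |

The entry for counter boxes combines two statements.

1. Every learner has $\ln T(n)\geq m^n/(2n)-1$ (Theorem I.2).
2. There is a learner whose inputs do not depend on the outputs and which has $\ln T(n)\leq Cn^5m^n$ for every $n$ (Theorem I.8).

The lower bound survives two relaxations of the model. Suppose that the learner may toss coins and may restart the box $r$ times. If its guess at time $T$ is correct with probability at least $2/3$ on every counter box with at most $n$ states, then

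$$\ln T\geq \frac{m^n}{6n(r+1)}-1 .$$

With unlimited restarts, time $2^{O(n\log n)}$ suffices. The second exponential is therefore due to the lack of restarts.

The other new entries are Theorems I.3, I.9, and I.10. Two gaps remain. For counter boxes, $\ln T(n)$ is determined only up to a polynomial factor. For pushdown boxes, no matching upper bound is proved.

## 4. IMPLICATIONS OF THE RESULTS

*To the Theory of Experiments.* Moore (1956) used combination locks to show that experiments on finite automata must be exponentially long. Single experiments of exponential length suffice; see Trakhtenbrot and Barzdin (1973). Rivest and Schapire (1993) showed that strongly connected automata can be learned without restarts in randomized polynomial time if counterexamples are supplied. In this work the loss of restarts does not add an exponential. Table I shows that it does as soon as the machine has a counter. I know of no earlier determination of the learning time of counter boxes in Gold's model.

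*To the Learning of Counter Machines.* Equivalence of deterministic one-counter automata was shown decidable by Valiant and Paterson (1975). Böhm, Göller, and Jančar (2013) proved that inequivalent ones differ on a string of polynomial length. Learning these automata from queries has been studied from Berman and Roos (1987) to Mathew, Penelle, and Sreejith (2025). Each membership query there begins in the initial configuration. The lower bound measures what that assumption is worth: without counterexamples, exponentially many restarts are needed even to reach singly exponential time.

*To the Comparison of Learnability Models.* From an informant, even the context-sensitive languages are identifiable. If each question must instead extend the previous one by a letter, the informant becomes a black box. The dividing line then passes between the deterministic context-free languages and the context-free languages. The negative results use diagonalization against a computable experimenter, an idea found also in Lattimore and Hutter (2011). What is added is that very weak machines can carry it out.

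## 5. THE WEAKNESS OF A SINGLE EXPERIMENT

Give Moore's lock a counter which records failed attempts, and let it open only when the successes outnumber the failures. To try a password, the learner must now repeat it for a time comparable to the whole past. While doing so it is failing almost every other password. The lengths of successive trials therefore grow geometrically, and there are $m^n$ passwords.

The same effect obstructs the upper bound. A counter box can be tested quickly when its counter is zero, but lowering one counter may raise all the others. There are $2^{O(n\log n)}$ boxes, and treating them one at a time gives only the bound $\exp(2^{O(n\log n)})$. For pushdown boxes a lower bound of this form does hold.

Counter boxes can instead be treated in crowds. Each is lowered by repeating some string of length at most $n$, so many boxes descend together. They reach zero at different times, and testing the early arrivals disturbs those still descending. Two devices deal with this.

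First, one string restores the states of all the high boxes at once. It comes from a standard property of maps of least rank in a finite semigroup.

Second, the boundary between low and high boxes is placed where few boxes lie near it. This is the region-growing argument familiar from Awerbuch (1985).

The low boxes are then tested recursively. The essential point is that the cost of these interruptions does not depend on the height from which the descent began.

## REFERENCES

AWERBUCH, B. (1985). Complexity of network synchronization. *J. ACM* **32**, 804–823.

BERMAN, P., AND ROOS, R. (1987). Learning one-counter languages in polynomial time. *Proc. 28th FOCS*, 61–67.

BÖHM, S., GÖLLER, S., AND JANČAR, P. (2013). Equivalence of deterministic one-counter automata is NL-complete. *Proc. 45th STOC*, 131–140.

GOLD, E. M. (1965). Limiting recursion. *J. Symb. Logic* **30**, 28–48.

GOLD, E. M. (1967). Language identification in the limit. *Information and Control* **10**, 447–474.

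HARTMANIS, J. (1967). Context-free languages and Turing machine computations. *Proc. Symp. Appl. Math.* **19**, 42–51.

IBARRA, O. H. (1979). Restricted one-counter machines with undecidable universe problems. *Math. Systems Theory* **13**, 181–186.

LATTIMORE, T., AND HUTTER, M. (2011). Asymptotically optimal agents. *Proc. Algorithmic Learning Theory*, 368–382.

MATHEW, P., PENELLE, V., AND SREEJITH, A. V. (2025). Learning deterministic one-counter automata in polynomial time. *Proc. 40th LICS*.

MINSKY, M. (1967). "Computation: Finite and Infinite Machines." Prentice-Hall.

MOORE, E. F. (1956). Gedanken-experiments on sequential machines. *In* "Automata Studies," pp. 129–153. Princeton Univ. Press.

RIVEST, R. L., AND SCHAPIRE, R. E. (1993). Inference of finite automata using homing sequences. *Information and Computation* **103**, 299–347.

SÉNIZERGUES, G. (2001). L(A) = L(B)? Decidability results from complete formal systems. *Theoret. Comput. Sci.* **251**, 1–166.

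TRAKHTENBROT, B. A., AND BARZDIN, YA. M. (1973). "Finite Automata: Behavior and Synthesis." North-Holland.

VALIANT, L. G., AND PATERSON, M. S. (1975). Deterministic one-counter automata. *J. Comput. System Sci.* **10**, 340–350.

## APPENDIX I

## PROOFS OF BLACK BOX IDENTIFICATION RESULTS

The published results which are used are stated as Facts 1–3 in Appendix II.

### Lower bounds

The *silent box* always outputs $0$.

Let $w$ be a string of length $\ell\geq1$. The *lock with password $w$* is the following counter box with $\ell$ states. Its state records how many letters of $w$ have been matched in the current attempt.

* A wrong letter ends the attempt as a *failure* and increases the counter.
* Matching the last letter ends the attempt as a *success*. If the counter is positive, it is decreased. If it is zero, the lock *rings*, that is, outputs $1$.

All other outputs are $0$, and a new attempt begins with the letter after an attempt ends. From any configuration, enough successes make the lock ring. Hence its present function is never that of the silent box.

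LEMMA I.1. *Let $T\geq1$. On any input string of length at most $T$, fewer than $2\ell(1+\ln T)$ of the locks with passwords of length $\ell$ ring.*

PROOF. Give position $i$ of the input the weight $1/i$. Assign this weight to the string of length $\ell$ which begins there, if there is one. The total weight assigned is at most $1+\ln T$.

Suppose the lock with password $w$ first rings at time $s$, on its $g$th success. Since its counter is zero, there have been exactly $g-1$ failures. Every attempt has length at most $\ell$, so $s<2\ell g$. Each success is an occurrence of $w$ of weight at least $1/s$. Thus $w$ receives weight at least $g/s>1/(2\ell)$. Q.E.D.

THEOREM I.2. *Let $W$ be a set of passwords of length $\ell$. Consider the silent box together with the locks whose passwords are in $W$.*

(a) *If a deterministic learner is correct at time $T$ on all these boxes, then $\ln T\geq |W|/(2\ell)-1$.*

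(b) *If a learner which tosses coins and restarts at most $r$ times is correct at time $T$ with probability at least $2/3$ on each of them, then $\ln T\geq |W|/(6\ell(r+1))-1$.*

*For counter boxes with at most $n$ states one may take $\ell=n$ and $|W|=m^n$.*

PROOF. Fix the coins and run the learner on the silent box until time $T$. If a lock does not ring on the resulting experiment, then the learner behaves identically on that lock. Its guess at time $T$ is wrong for at least one of the two boxes.

In (a), every lock must therefore ring, and Lemma I.1 applies.

In (b), for each lock the two guesses are both correct with probability at least $1/3$. So the expected number of locks which ring is at least $|W|/3$. The experiment consists of at most $r+1$ runs, each of length at most $T$. Lemma I.1 gives $|W|/3\leq2\ell(r+1)(1+\ln T)$. Q.E.D.

THEOREM I.3. *There is a $c>0$ such that every learner for pushdown boxes with four stack symbols has $\ln T(n)\geq2^{cn\log n}$ for all large $n$.*

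PROOF. Let $s=2^d$. Let $W$ consist of the $s!$ passwords formed by writing all the $d$-bit blocks in some order. It will be shown that each of these locks is a pushdown box with $O(s)$ states.

The stack holds a bottom marker and then one symbol $\#$ for each unit of the counter. To expect a block, the automaton pushes it, last bit first, without reading input. Its state is the part of the block not yet pushed, which requires fewer than $2s$ states.

It then pops one bit per input and compares the two. Its state is now the part of the block matched so far, which again requires fewer than $2s$ states. After $d$ matches this state determines the block, and hence determines the next block or the fact that the attempt has succeeded.

On a success the automaton pops a $\#$, or passes through an accepting state if there is none. On a mismatch it pops the remaining bits and pushes a $\#$. In both cases it then expects the first block.

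Choose $s$ as large as $n$ states allow, so that $s=\Theta(n)$. Theorem I.2 gives $\ln T(n)\geq s!/(2sd)-1$. Q.E.D.

### The upper bound

Fix $n$. Let $\Omega_n$ be the set of counter boxes whose state set is $\{1,\dots,n'\}$ for some $n'\leq n$ and whose initial state is $1$. Its cardinality $N$ is at most $n(6n)^{2mn}$.

All members of $\Omega_n$ are imagined to receive the same inputs. The lemmas below hold after any string of earlier inputs.

The *height* of a box is the value of its counter. Its *skeleton* is the finite automaton which always uses the rows for a positive counter. Write $q\cdot w$ for the state to which $w$ takes the skeleton from $q$. A box of height $h$ follows its skeleton for at least the next $h$ inputs. Comparing a counter machine with its skeleton is a usual step in work on the equivalence problem.

Three terms will be used.

* A pair of boxes is *settled* if their outputs have differed at some time or their present functions are equal.
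* A box is *tame* if its present function is that of a finite automaton with at most $n$ states.
* A box is *finished* if it is tame or if every pair from $\Omega_n$ which contains it is settled.

Each of these properties persists under further inputs.

A *descent* for a state $q$ is a pair of strings $(x,y)$ such that $|xy|\leq n$, $q\cdot xy=q\cdot x$, and the counter changes along the skeleton's cycle $y$ at $q\cdot x$ have negative sum. There are at most $\sum_{\ell\leq n}\ell m^\ell\leq2nm^n$ possible descents.

Let $P$ be the polynomial of Fact 1, and put

$$P_1=n^2+n+P(n^2),\qquad P_2=P\big(n(P(n)+1)\big),\qquad L=N\big(P_1+(n+1)P_2\big).$$

LEMMA I.4. *Let a box be in state $q$ at height $h$. If no input string brings it to height $0$, it is tame. Otherwise some string of length at most $nh+P_1$ does so, and if $h\geq n$ then $q$ has a descent.*

PROOF. A box which cannot reach height $0$ follows its skeleton forever, so it is tame.

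Suppose that height $0$ can be reached and $h\geq n$. Until it first gets there, the box follows a path of the skeleton with total change $-h$. Deleting simple cycles from this path leaves at most $n-1$ steps, so one of the cycles has negative sum. Let $x$ label a shortest path from $q$ to that cycle, and let $y$ label the cycle from the point reached. The path meets the cycle only at its end, so $|xy|\leq n$. The box reaches height $0$ during $xy^{h+n}$, whose length is at most $nh+n^2+n$.

Suppose that height $0$ can be reached and $h<n$. Change the outputs so that the box outputs $1$ exactly when it uses a row for a zero counter. By Fact 1, it differs from the silent box on a string of length at most $P(n^2)$. Q.E.D.

LEMMA I.5. *A box of height at most $H$ can be finished by a string of length at most $nH+L$.*

PROOF. Call the box $M$, and take the other boxes $M'$ of $\Omega_n$ in turn. For each, first bring $M$ to height $0$ by Lemma I.4. If this is impossible, $M$ is tame and we stop.

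*Case I.* $M'$ now has height at most $P(n)$. By Fact 1, either the present functions are equal or a string of length at most $P_2$ separates them. In the latter event apply that string.

*Case II.* $M'$ has height greater than $P(n)$. Compare $M$ with the skeleton of $M'$, started in the present state of $M'$. If they have the same function, $M$ is tame and we stop. Otherwise, by Fact 1, a string of length at most $P(n)\leq P_2$ separates them. Apply it. Since $M'$ follows its skeleton on this string, the pair is settled.

The first return to height $0$ costs at most $nH+P_1$. Each later return costs at most $nP_2+P_1$, and each test costs at most $P_2$. Q.E.D.

LEMMA I.6. *There is a string $u$ of length at most $Nn^n$ with the following property. In the skeleton of any member of $\Omega_n$, if $q=q'\cdot u$ for some state $q'$, then*

$$q\cdot(zu)^{n!}=q\quad\text{for every string }z.$$

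PROOF. The *rank* of a string in a skeleton is the size of the image of the map which it induces on the states. There are at most $n^n$ such maps, so each skeleton has a string of least rank whose length is at most $n^n$. Let $u$ be the concatenation of one such string for each skeleton. The rank of a string is at most that of any of its factors, so $u$ has least rank in every skeleton.

Let $R$ be the image of $u$ in one skeleton. The string $zu$ maps $R$ into $R$. It maps $R$ onto $R$, since otherwise $uzu$ would have smaller rank than $u$. So it induces a permutation of $R$, whose order divides $n!$. Q.E.D.

Now put

$$k=\lceil\log_2N\rceil,\qquad K=2nm^n+2,\qquad p=4K(k+1),\qquad B=(n+1)^p,$$

$$A_0=L+|u|+n,\qquad A_{j+1}=B^{2k+3}A_j .$$

Since $p\geq n+2$ and $p\geq k+2$,

$$B\geq3\cdot n!\qquad\text{and}\qquad B\geq(n+1)(N+1).\tag{I.1}$$

What matters in the next lemma is that the coefficient of $H$ does not depend on $j$.

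LEMMA I.7. *Any set of at most $2^j$ members of $\Omega_n$, all of height at most $H$, can be finished by a string of length at most $B(H+A_j)$.*

PROOF. The case $j=0$ follows from Lemma I.5. Assume the statement for $j$.

Put $r_i=B^{2i}A_j$. Since $n+|u|\leq A_j\leq r_i$, (I.1) gives

$$n!\,\big(n+|u|+B(r_i+A_j)\big)\leq3\cdot n!\,Br_i\leq r_{i+1}.\tag{I.2}$$

*Claim.* Let $S$ be a nonempty set of at most $2^{j+1}$ boxes, all of height at most $H'$. There is a string of length at most $nH'+A_{j+1}$ after which at least $|S|/(4K)$ members of $S$ are finished.

To prove the claim, apply $u$ and then divide $S$ into at most $K$ classes:

* the boxes of height less than $n$;
* the boxes of height at least $n$ whose states have no descent;
* for each pair $(x,y)$, the remaining boxes for which it is the first descent, in some fixed order of the pairs.

Let $G$ be a largest class, so that $|G|\geq|S|/K$.

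If $G$ is the first class, finish $\lceil|G|/2\rceil\leq2^j$ of its members by the induction hypothesis. The total length is at most $|u|+B(n+A_j)\leq r_1\leq A_{j+1}$.

If $G$ is the second class, its members are tame by Lemma I.4.

Otherwise the members of $G$ share a descent $(x,y)$. For each member, let $q$ denote its state just after $u$. Apply $x$. Then perform the following round until $G$ is empty. At the start of each round, every remaining member of $G$ will be in its own state $q\cdot x$.

1. While all members of $G$ have height at least $n$, apply $y$. Each application preserves their states and lowers each of their heights by at least $1$.

2. Let $G_i$ be the set of members of $G$ whose height at this moment is at most $r_i$. Then $G_0$ is nonempty. Since $|G|\leq2^k$, there is an $i\leq k$ with $|G_{i+1}|\leq2|G_i|$. Fix such an $i$.

3. Choose $\lceil|G_i|/2\rceil\leq2^j$ members of $G_i$. By the induction hypothesis, finish them with a string $s$ of length at most $B(r_i+A_j)$.

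4. Apply $u(xsu)^{n!-1}x$, and remove the members of $G_{i+1}$ from $G$.

Steps 3 and 4 together apply $n!\,(|x|+|s|+|u|)$ letters. By (I.2), this is at most $r_{i+1}$. A box which stays in $G$ had height greater than $r_{i+1}$, so it follows its skeleton throughout these two steps. By Lemma I.6 it ends in the state

$$q\cdot x\,s\,u(xsu)^{n!-1}x=q\cdot(xsu)^{n!}x=q\cdot x,$$

as the next round requires.

In every round at least a quarter of the boxes removed are finished. So at the end at least a quarter of the original class is finished.

It remains to bound the length. There are at most $N$ rounds, so Steps 3 and 4 use at most $Nr_{k+1}$ letters in all. Consider a box which stays in $G$ until the last round. Its height before the first round is at most $H'+|u|+n$. It gains at most $Nr_{k+1}$ in Steps 3 and 4, and it loses at least $1$ at each application of $y$ in Step 1. Hence there are at most $H'+|u|+n+Nr_{k+1}$ such applications, each of length at most $n$. By (I.1), the whole string has length at most

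$$nH'+(n+1)\big(|u|+n+Nr_{k+1}\big)\leq nH'+Br_{k+1}=nH'+A_{j+1}.$$

This proves the claim.

Now take a set of at most $2^{j+1}$ boxes of height at most $H$. Apply the claim repeatedly to its unfinished members, stopping if there are none. At most $p$ applications are needed, because

$$N\Big(1-\frac1{4K}\Big)^p\leq N\exp(-k-1)<1.$$

Let $\tau_a$ be the number of letters used in the first $a$ applications. The heights of the boxes in the set are then at most $H+\tau_a$. So $\tau_{a+1}\leq\tau_a+n(H+\tau_a)+A_{j+1}$, and therefore

$$H+\tau_{a+1}+A_{j+1}\leq(n+1)(H+\tau_a+A_{j+1}).$$

The total length is at most $(n+1)^p(H+A_{j+1})=B(H+A_{j+1})$. Q.E.D.

THEOREM I.8. *The class of counter boxes* IS *identifiable, by a learner whose inputs form a fixed recursive sequence and for which $\ln T(n)\leq Cn^5m^n$ for all $n\geq1$.*

PROOF. The inputs are produced in stages. In stage $n$, apply the lexicographically first of the shortest nonempty strings after which all pairs from $\Omega_n$ are settled. Whether a pair is settled is decidable by Fact 1. So this string can be found by search, provided that it exists.

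Let $t_n$ be the time at which stage $n$ ends, with $t_0=0$. At the beginning of the stage all heights are at most $t_{n-1}$. By Lemma I.7, all of $\Omega_n$ can be finished within $B(t_{n-1}+A_k)$ letters. Any pair still unsettled then consists of two tame boxes. By Fact 1, such pairs can be settled one after another with at most $P(n)$ letters each. Thus the string exists, and

$$t_n+1\leq(t_{n-1}+1)\big(2+B+BA_k+N^2P(n)\big).$$

We have $k=O(n\log(n+1))$ and $A_k=B^{k(2k+3)}A_0$, where $\ln A_0=O(n\log(n+1))$. The logarithm of the last factor is therefore

$$O(k^2\ln B)=O\big(k^3K\log(n+1)\big)=O(n^5m^n).$$

Summing over the stages gives $\ln t_n\leq Cn^5m^n$.

For the guesses, enumerate the counter boxes in order of their number of states. Take the first one which agrees with the outputs seen, and name its present function.

Suppose the unknown box has at most $n$ states. Then the box chosen always belongs to $\Omega_n$. At time $t_n$ the two form a settled pair whose outputs have never differed, so their present functions are equal. From then on the chosen box is never refuted and every guess is correct. Q.E.D.

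If restarts are unlimited, stage $n$ can instead apply one separating string, after a restart, for each pair of inequivalent members of $\Omega_n$. This takes at most $N^2(P(n)+1)$ steps, and gives the bound $2^{O(n\log n)}$ quoted in Section 3.

### The dividing line

THEOREM I.9. *The class of pushdown boxes* IS *identifiable.*

PROOF. From a pushdown box and an input string one can construct a pushdown box for its present function. By Fact 2, it is therefore decidable whether a pair of pushdown boxes is settled.

Run through all pairs in turn. If a pair is unsettled, search for a string on which its present functions differ, and apply it. Otherwise apply any one letter. Every pair is eventually settled.

Guess by enumeration, as in Theorem I.8. Only finitely many boxes precede the unknown box. Once its pairs with all of them are settled, the guesses are correct. Q.E.D.

THEOREM I.10. *The class of two-counter boxes* IS NOT *identifiable. Neither is the class of nondeterministic one-counter boxes.*

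PROOF. Suppose a learner identifies one of these classes, and run it on a box with constant output. Its inputs form a recursive sequence $\alpha=\alpha_1\alpha_2\cdots$. It is enough to find a box in the class with two properties:

1. It gives the same constant output along $\alpha$.
2. After any initial segment of $\alpha$, it can still be made to give the other output.

The learner then makes the same guesses for two boxes whose present functions always differ.

*Two counters.* Take the constant to be $0$. Let $\varphi_e$ be the $e$th partial recursive function, its values being read as letters of $I$. By Fact 3, one can construct from $e$ a two-counter box which executes one instruction per input and performs rounds $i=1,2,\dots$.

At the first step of round $i$ the box stores the current input in its state. It then computes $\varphi_e(i)$, ignoring both the inputs and the stored letter. If this computation ends, it outputs $1$ just in case the stored letter differs from $\varphi_e(i)$, and proceeds to the next round. All other outputs are $0$.

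The time $t(e,i)$ at which round $i$ begins does not depend on the inputs. It is a partial recursive function of $e$ and $i$, defined whenever $\varphi_e(1),\dots,\varphi_e(i-1)$ are defined. By the recursion theorem there is an $e$ such that

$$\varphi_e(i)=\alpha_{t(e,i)}\quad\text{for all }i.$$

By induction on $i$, both sides are always defined. This box outputs only $0$ along $\alpha$. It outputs $1$ at the end of any round whose first input departs from $\alpha$.

*One nondeterministic counter.* Take the constant to be $1$. The method of invalid computations is used (Hartmanis, 1967; Ibarra, 1979).

Let $X$ be the set of $x\geq0$ such that $\alpha_{x+1}\alpha_{x+2}\alpha_{x+3}\neq110$. It is recursive, and it contains at least one of any two consecutive numbers. By Fact 3, choose a deterministic machine with several counters which halts exactly on the inputs in $X$.

Write a number $v$ as $0^{v+1}1$. Write a configuration as its state number followed by its counter values, and a computation as the concatenation of its configurations. Such a code begins with $0$ and does not contain $11$.

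Let $U$ be the set of strings $z\,11\,\gamma$, where $z$ is any string and $\gamma$ is the code of the halting computation on input $|z|$. The displayed $11$ is the last one in the string, so the decomposition is unique. No initial segment of $\alpha$ is in $U$, by the definition of $X$. Every string has a proper extension in $U$, since $X$ is infinite.

A string lies outside $U$ exactly when it has one of the following faults:

* Its format, its initial or final state, the initial value of a counter other than the input counter, or one of its changes of state is wrong. A finite automaton can detect this.
* The initial value of the input counter is not $|z|$.
* Some counter value is not the preceding value of that counter plus the prescribed change.

A nondeterministic automaton detects a fault of the last two kinds by guessing the two numbers concerned, loading one into its counter, and subtracting the other. Hence the complement of $U$ defines a nondeterministic one-counter box. It outputs $1$ along $\alpha$, and it can always be made to output $0$. Q.E.D.

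## APPENDIX II

## RESULTS QUOTED FROM THE LITERATURE

*Fact 1* (Böhm, Göller, and Jančar, 2013). Two deterministic one-counter automata which accept different languages differ on a string whose length is polynomial in their sizes.

A counter box becomes such an automaton when its last output is kept in its state. So there is a nondecreasing polynomial $P$, with positive integer values, such that two counter boxes with at most $n$ states and different functions differ on a string of length at most $P(n)$. Finite automata are included, as boxes which do not use the counter.

If two such boxes are at heights at most $h$ and their present functions differ, the bound is $P(n(h+1))$. Indeed, each configuration is the initial configuration of a box with at most $n(h+1)$ states, which keeps the first $h$ units of the count in its state and the excess in its counter.

*Fact 2* (Sénizergues, 2001). It is decidable whether two deterministic pushdown automata accept the same language.

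*Fact 3* (Minsky, 1967). Every partial recursive function is computed by a deterministic machine with finitely many counters, each of which can be increased, decreased, and tested for zero. Any such machine, started with empty counters, can be simulated by a machine with two counters. Both constructions are effective.
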